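# RESAMPLING BANDITS, CONSERVATION LAWS AND THE LIMITS OF COMPLETE INDEXABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial conservation laws of Niño-Mora (2001) solve the problem of one restless project competing against a one-state project. We ask how far such laws extend to several finite-state restless projects, of which one is engaged at each time. We obtain three results. (i) Suppose that each project keeps its state with probability $r$ when passive and $s$ when active, and otherwise redraws it from a distribution of its own. Then the whole system satisfies generalized conservation laws, and for arbitrary rewards an optimal priority policy can be computed in polynomial time. (ii) For these *resampling bandits* with nonnegative engagement costs, we determine the exact worst-case cost ratio $\rho$ of Whittle's policy. The best ratio attainable by indices computed project by project is exactly $\sqrt\rho$. (iii) Consider a set of project dynamics, none frozen under both actions. Priority policies solve every system built from copies of its members and one-state projects, for all rewards and discount factors, if and only if the set lies in one of five explicit families. Otherwise some four-project system fails for all but finitely many discount factors.

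*Keywords:* Stochastic scheduling; restless bandits; index policies; conservation laws; achievable region

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40

## 1. Introduction

Gittins's theorem [7] says that a multiarmed bandit is solved by a priority order on project states, whatever the rewards. It assumes that resting projects stay frozen. Without that assumption we have Whittle's restless bandit problem [21], which is PSPACE-hard [18]. It is natural to ask whether any substantial restless model retains the conclusion of the theorem.

Conservation laws suggest a way to look for one. Bertsimas and Niño-Mora [3] derived Gittins's theorem from generalized conservation laws (GCL) for the multi-project system. Niño-Mora [16] introduced partial conservation laws (PCL), and proved them for a restless project with positive marginal workloads that competes against a one-state *calibrating* project. This gives a sufficient condition for the Whittle index to exist. The framework of [16, Section 3.1] allows many projects and includes an index decomposition theorem, but it is applied there only to that pair. Our purpose is to find out what lies beyond the pair.

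Later work has made the single-project problem routine to solve [2], [5]. For several projects, index policies are asymptotically optimal under further conditions [19], but Whittle's policy can perform badly [6], [10]. Exact optimality results typically need identical projects or other strong assumptions; see [1], [14], and the survey [17, Section 7].

Two lines of work are especially close to ours. Glazebrook, Niño-Mora and Ansell [9] studied *dual-speed* bandits, whose passive dynamics are a slowed version of the active ones, and bounded the suboptimality of an index policy. Our resampling projects have dual-speed form, with either action allowed to be the faster. Kameda [11], [12] studied a finite-source queue with a common think rate and different service rates. He showed that its utilization is the same under a wide class of disciplines, and described its achievable region; see also [4]. That queue is a continuous-time system of two-state restless projects, and its invariance was the starting point for our construction. We allow any number of states and any ranking of them. Serving a low-priority state may then create high-priority work, so the laws acquire unequal weights.

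Throughout, exactly one project is engaged at each time. Our contributions are as follows.

1. We prove that any number of resampling projects with common parameters $(r,s)$ satisfy GCL with explicit weights (Theorem 2). The projects may differ in their state spaces, distributions and rewards. A larger class satisfies PCL (Theorem 1 and Corollary 1).

2. We show that the optimal index generally does not decompose over projects, and compute the resulting loss. For $0\le r,s\le1$ and nonnegative engagement costs, Theorem 3 gives the exact worst-case ratios of Whittle's index and of the best decomposable index.

3. We prove a converse (Theorem 4). When projects may be copied and calibrating projects added, only five families are solved by priority policies for all rewards and discount factors. They are the classical bandits, the resampling bandits, and three elementary families.

Section 2 sets out the framework, and Sections 3–5 treat the three contributions in turn. Section 6 contains examples, and Section 7 lists what remains open.

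## 2. Conservation laws and priority policies

There are $M\ge2$ projects with disjoint finite state spaces $N_1,\dots,N_M$. Put $N=\bigcup_mN_m$ and $n=|N|$. At each epoch one project is active ($a=1$) and the others are passive ($a=0$). Given the actions, projects move independently according to matrices $\mathbf P^a=(p^a_{ij})$. We write $p^a_{iS}=\sum_{j\in S}p^a_{ij}$, and $\mathbf i=(i_1,\dots,i_M)$ for a joint state. To *engage state* $i$ is to engage the project that occupies it.

Fix a discount factor $0<\beta<1$ and an initial joint state. For a nonanticipative policy $u$, let $x_i(u)$ be the expected discounted number of engagements of state $i$. The objective is to maximize $\sum_iR_ix_i(u)$. This covers passive rewards too. As in [16, Section 4], rewards $\mathbf R^0,\mathbf R^1$ are equivalent, up to a constant, to
$$\mathbf R=\mathbf R^1-(\mathbf I-\beta\mathbf P^1)(\mathbf I-\beta\mathbf P^0)^{-1}\mathbf R^0 .$$

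A *priority policy* fixes a total order on $N$ and engages the highest-ranked state present.

**Definition 1.** A system is *completely indexable* at $\beta$ if, for every $\mathbf R\in\mathbb R^N$, some priority policy is optimal from every initial state.

The order in Definition 1 may depend on the data of all the projects.

**Definition 2.** A set $S\subseteq N$ *obeys a conservation law* if there are weights $A^S_i>0$ for $i\in S$, and a number $b(S)$, such that
$$\sum_{i\in S}A^S_ix_i(u)\ge b(S)\quad\text{for all }u, \tag{2.1}$$
with equality if $u$ gives priority to $S^c$. The latter means that $u$ engages a state of $S$ only when all projects are in $S$. The number $b(S)$ may depend on the initial state, but the weights may not.

GCL hold when every set obeys a law. PCL hold with respect to a family $\mathcal F$ when the complements of its members do. We recall the argument of [3] and [16, Theorem 1], which uses Klimov's adaptive-greedy recursion [13].

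**Lemma 1.** *Let $(j_1,\dots,j_n)$ list $N$, and suppose that each $S_k=\{j_k,\dots,j_n\}$ obeys a conservation law. If*
$$R_i=\sum_{k:\,i\in S_k}y_kA_i^{S_k}\quad(i\in N),\qquad y_2,\dots,y_n\le0, \tag{2.2}$$
*then the priority order $j_1,\dots,j_n$ is optimal from every initial state. Under GCL, every $\mathbf R$ has such a representation.*

*Proof.* The objective equals $\sum_ky_k\sum_{i\in S_k}A_i^{S_k}x_i(u)$. The first term is independent of $u$, and the stated policy maximizes each of the others.

Under GCL, start from $S_1=N$. Let $j_k$ maximize $(R_i-\sum_{h<k}y_hA_i^{S_h})/A_i^{S_k}$ over $i\in S_k$, and let $y_k$ be the maximum. After each step all remaining numerators are nonpositive, which gives (2.2). ∎

We shall obtain laws from potential functions. For a function $F$ of the joint state and a state $i$ present in $\mathbf i$, put
$$\Delta(\mathbf i,i)=F(\mathbf i)-\beta\,\mathbb E[F(\text{next joint state})\mid\mathbf i,\ i\text{ engaged}].$$

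**Lemma 2.** *Suppose that $\Delta(\mathbf i,i)=0$ for $i\notin S$. Suppose also that there are numbers $A_i^S>0$ with $\Delta(\mathbf i,i)\le A^S_i$ for $i\in S$, with equality when all projects are in $S$. Then $S$ obeys a conservation law with these weights.*

*Proof.* Under any policy, the expected discounted sum of the values of $\Delta$ telescopes to the initial value of $F$. Take that value as $b(S)$. ∎

## 3. Conservation laws for resampling bandits

Write $\mathbf 1\boldsymbol\pi$ for the matrix whose rows all equal a probability vector $\boldsymbol\pi$.

**Definition 3.** Let $r,s\in[-1,1]$. A project is *$(r,s)$-resampling* if, for some probability vector $\boldsymbol\pi$ on its states,
$$\mathbf P^0=r\mathbf I+(1-r)\mathbf 1\boldsymbol\pi,\qquad \mathbf P^1=s\mathbf I+(1-s)\mathbf 1\boldsymbol\pi .$$

The main case is $0\le r,s\le1$. Negative values are allowed when the matrices remain stochastic, since they appear in the classification. A calibrating project is $(r,s)$-resampling for all $r$ and $s$.

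For a single set $S$ we need less than Definition 3. In this section either $r\in[0,1]$ and $s\le1$, or $r,s\in[-1,1]$. We take $0^0=1$.

**Assumption 1.** *There are numbers $p_m=1-q_m\in[0,1]$ such that, for each $m$ and $i\in N_m$,*

(i) $p^0_{iS}=r\,1\{i\in S\}+(1-r)p_m$;

(ii) $p^1_{iS}=(1-s)p_m$ *if* $i\notin S$.

Define a linear functional $\Lambda$ on polynomials in a variable $w$ by
$$\Lambda[w^k]=\mu_k=\prod_{h=0}^{k-1}\frac{1-\beta r^h}{1-\beta sr^h}>0 .$$

**Lemma 3.** *Every polynomial $g$ satisfies*
$$\Lambda[(1-w)g(w)]=\beta\,\Lambda[(1-sw)g(rw)]. \tag{3.1}$$
*Moreover, $\Lambda[f]\ge0$ for every polynomial $f$ that is nonnegative on $[\min(r,0),1]$.*

*Proof.* For $g=w^k$, (3.1) reads $\mu_{k+1}(1-\beta sr^k)=\mu_k(1-\beta r^k)$. Hence (3.1) holds, and together with $\Lambda[1]=1$ it determines $\Lambda$.

Let $|r|<1$. Starting from $W_0>0$, define
$$(1-r^j)W_j=\beta(1-sr^{j-1})W_{j-1},\qquad j\ge1 .$$
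The $W_j$ are nonnegative. They are summable, since the multiplier taking $W_{j-1}$ to $W_j$ tends to $\beta$. Normalize their sum to one. By the recursion, $f\mapsto\sum_jW_jf(r^j)$ satisfies (3.1), so it equals $\Lambda$. This proves positivity for $|r|<1$. The cases $r=\pm1$ follow because each $\mu_k$ is continuous in $r$. ∎

Put $\chi_m=1\{i_m\in S\}$. Our potential is
$$F(\mathbf i)=\Lambda\Big[\prod_{m=1}^M\phi_m(w)\Big],\qquad \phi_m(w)=(1-w)p_m+w\chi_m . \tag{3.2}$$
Like Whittle's formula for the value of a classical bandit [20], it is an integral of products over projects. For $i\in S\cap N_m$, put
$$\sigma_i=p^1_{iS}-(1-s)p_m\le1 .$$

**Lemma 4.** *Under Assumption 1, let $i=i_m$ and $g=\prod_{l\ne m}\phi_l$. Then*
$$\Delta(\mathbf i,i)=\begin{cases}0,&i\notin S,\\ \Lambda\big[w\big(g(w)-\beta\sigma_ig(rw)\big)\big],&i\in S.\end{cases} \tag{3.3}$$

*Proof.* By Assumption 1(i), the expected next value of $\phi_l(w)$ for a passive project is $\phi_l(rw)$. By independence, $g(w)$ is therefore replaced by $g(rw)$.

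If $i\notin S$, then $\phi_m=(1-w)p_m$, and its expected next value is $(1-sw)p_m$. So $\Delta=0$ by (3.1).

If $i\in S$, these two quantities are $(1-w)p_m+w$ and $(1-sw)p_m+\sigma_iw$. The terms containing $p_m$ cancel by (3.1), leaving (3.3). ∎

When all projects are in $S$, the polynomial $g$ becomes
$$g_m(w)=\prod_{l\ne m}(p_l+q_lw).$$

**Theorem 1.** (Partial laws.) *Let $0\le r\le1$ and $s\le1$. Every set $S$ satisfying Assumption 1 obeys a conservation law, with*
$$A_i^S=\Lambda\big[w\big(g_m(w)-\beta\sigma_ig_m(rw)\big)\big],\qquad i\in S\cap N_m .$$

*Proof.* On $[0,1]$, $g_m$ is nondecreasing and at least $w^{M-1}$. Since $\sigma_i\le1$, Lemma 3 gives $A^S_i\ge(1-\beta)\mu_M>0$.

Given a joint state with $i=i_m\in S$, let $D=\{l:i_l\notin S\}$ and $d=g_m-g$. Then
$$d(w)=\prod_{l\notin D,\ l\ne m}(p_l+q_lw)\ \Big[\prod_{l\in D}(p_l+q_lw)-\prod_{l\in D}p_l(1-w)\Big]. \tag{3.4}$$
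The bracket vanishes at $0$ and is nondecreasing on $[0,1]$. Thus $d$ is nonnegative and nondecreasing there, and $d(w)\ge\beta\sigma_id(rw)$. By Lemmas 3 and 4,
$$A_i^S-\Delta(\mathbf i,i)=\Lambda\big[w\big(d(w)-\beta\sigma_id(rw)\big)\big]\ge0, \tag{3.5}$$
with equality if $D=\emptyset$. Lemma 2 applies. ∎

**Corollary 1.** *Let $0\le r\le1$ and $s\le1$. Suppose that each project has linearly ordered states, that $\mathbf P^0=r\mathbf I+(1-r)\mathbf 1\boldsymbol\pi$, and that $p^1_{ij}=(1-s)\pi_j$ whenever $j$ comes after $i$. The vector $\boldsymbol\pi$ and all other active transition probabilities are arbitrary and may vary between projects. Then PCL hold with respect to the sets that meet each $N_m$ in an initial segment.*

*Proof.* The complement $S$ of such a set satisfies Assumption 1 with $p_m=\sum_{j\in S\cap N_m}\pi_j$. ∎

By Lemma 1, each interleaving of the project orders is therefore optimal on a full-dimensional cone of rewards.

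For resampling projects every set satisfies Assumption 1, and the weights simplify. Define numbers $\theta_k>0$ and a linear functional $\Gamma$ by
$$\theta_k=\frac{1-\beta r^{k+1}}{1-\beta sr^k},\qquad \Gamma[1]=1,\qquad\Gamma[w^k]=\theta_0\cdots\theta_{k-1}. \tag{3.6}$$

**Theorem 2.** (GCL for resampling bandits.) *Every system of $(r,s)$-resampling projects satisfies GCL. With $p_l=1-q_l=\sum_{j\in S\cap N_l}\pi_j$, the weights may be taken to be*
$$A_i^S=\Gamma\Big[\prod_{l\ne m}(p_l+q_lw)\Big],\qquad i\in S\cap N_m. \tag{3.7}$$

*Proof.* Here $\sigma_i=s$. Checking monomials shows that
$$\Lambda[w(g(w)-\beta sg(rw))]=(1-\beta)\Gamma[g].$$
Also $\Gamma[g_m]>0$, since $g_m$ is nonzero and has nonnegative coefficients. Apply Lemmas 2 and 4 with the potential $F/(1-\beta)$. In the notation of the last proof, it remains to show that $\Gamma[g]\le\Gamma[g_m]$ when $D\ne\emptyset$.

*Case $r\ge0$.* This is (3.5).

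*Case $r<0\le s$.* If $S$ misses some $N_l$, then $g=0$ and we are done. Otherwise each $p_l+q_lr$ is a transition probability, by Assumption 1(i). Hence
$$0\le p_l+q_lw\le p_l(1-w)\quad\text{for }r\le w\le0 .$$
By (3.4), $wd(w)\ge0$ on $[r,1]$. Multiplication by $r$ maps this interval into itself and reverses signs, so $wd(rw)\le0$ there. Thus $w(d(w)-\beta sd(rw))\ge0$ on $[r,1]$, and Lemma 3 gives $\Gamma[d]\ge0$.

*Case $r,s<0$.* We have $sr^k\le|r||s|$ for all $k\ge0$, and $|r-s|+|r||s|\le1$. Therefore
$$|1-\theta_k|=\frac{\beta|r|^k|r-s|}{1-\beta sr^k}\le|r|^k .$$
Each $l\in D$ satisfies $(1-r)p_l\le1$, that is, $|r|p_l\le q_l$. Fix one $l\in D$, and write
$$g=p_l(1-w)\sum_kf_kw^k,\qquad g_m=(p_l+q_lw)\sum_kh_kw^k,$$
where the sums are the products of the remaining factors. Comparing those factors gives $|r|^k|f_k|\le h_k$. Hence
$$\Gamma[g]=p_l\sum_kf_k(1-\theta_k)\Gamma[w^k]\le p_l\sum_kh_k\Gamma[w^k]\le\Gamma[g_m].\qquad∎$$

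**Corollary 2.** *Every system of $(r,s)$-resampling projects is completely indexable. The algorithm in the Appendix finds an optimal order in $O(nM^2+n\log n)$ arithmetic operations and comparisons. If $|r|,|s|<1$, running it with $\beta=1$ gives a policy that is optimal for the time-average criterion.*

*Proof.* The algorithm is the recursion of Lemma 1. The weights (3.7) are constant within a project, so after one initial sort only the best remaining state of each project is a candidate. At each step, all $M$ weights can be found in $O(M^2)$ operations by expanding $\prod_l(p_l+q_lw)$ and dividing out each factor in turn.

For the last claim, the weights have positive limits as $\beta\uparrow1$. For stationary $u$, $(1-\beta)x_i(u)$ tends to the long-run engagement frequency. Since $b(S)$ is attained by a fixed priority policy, $(1-\beta)b(S)$ converges too. So the laws and Lemma 1 hold in the limit for stationary policies, and these suffice in a finite Markov decision chain. ∎

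## 4. The price of index decomposition

The weight (3.7) of a project depends on its competitors, so the decomposition hypothesis of [16, Assumption 2(iii)] is not met. We now measure what is lost by insisting on decomposition. In this section $0\le r,s\le1$.

For $\theta>0$, define the *$\theta$-index* of a state $i\in N_m$ by
$$\gamma^\theta_i=R_i+(1-\theta)\sum_{j\in N_m}\pi_j(R_j-R_i)^+ .$$

**Lemma 5.** *An $(r,s)$-resampling project is indexable in Whittle's sense, with index $\gamma^{\theta_0}$.*

*Proof.* Charge $\lambda$ for each engagement of the project in isolation. Let $V_i$ be the optimal values and $\bar V=\sum_j\pi_jV_j$. Solving the optimality equation at $i$ for $V_i$ gives
$$V_i=\max\Big\{\frac{R_i-\lambda+\beta(1-s)\bar V}{1-\beta s},\ \frac{\beta(1-r)\bar V}{1-\beta r}\Big\}=\frac{\beta(1-r)\bar V}{1-\beta r}+\frac{(R_i-t)^+}{1-\beta s},$$
where $t=\lambda-\beta(1-\beta)(r-s)\bar V/(1-\beta r)$. Resting is optimal exactly when $R_i\le t$. Averaging over $\boldsymbol\pi$ and eliminating $\bar V$ gives
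$$\lambda=t+(1-\theta_0)\sum_j\pi_j(R_j-t)^+ .$$
The right side is strictly increasing in $t$. Hence $R_i\le t$ if and only if $\gamma_i^{\theta_0}\le\lambda$. ∎

Fix $\beta,r,s$ and $M$. An index is *decomposable* if its values on a project depend only on these four numbers and on that project's distribution and rewards.

Consider systems of $M$ $(r,s)$-resampling projects with engagement costs $c_i=-R_i\ge0$ and no passive costs. The *ratio* of an index is the least $C\le\infty$ such that its policy costs at most $C$ times the minimum. This must hold for all such systems, all initial states and all ways of breaking ties. Put
$$\rho=\max\{\theta_0/\theta_{M-2},\ \theta_{M-2}/\theta_0\}.$$

**Theorem 3.** (Exact ratios.) *Let $0\le r,s\le1$.*

(i) *The ratio of Whittle's index is $\rho$.*

(ii) *Every decomposable index has ratio at least $\sqrt\rho$. The $\theta$-index with $\theta=\sqrt{\theta_0\theta_{M-2}}$ attains this value.*

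*Proof.* Write $A_m$ for the weight (3.7) of project $m$. For $l\ne m$, let $h$ be the product of the factors $p_{m'}+q_{m'}w$ over the other $M-2$ projects. Then
$$\frac{A_m}{A_l}=\frac{p_l+tq_l}{p_m+tq_m},\qquad t=\frac{\Gamma[wh]}{\Gamma[h]}. \tag{4.1}$$
The number $t$ is a weighted mean of $\theta_0,\dots,\theta_{M-2}$. By (3.6) this sequence is monotone, so $t$ lies between $\theta_0$ and $\theta_{M-2}$.

*Upper bounds.* Fix $\theta$, and let $C$ be the largest of $\theta/\theta_k$ and $\theta_k/\theta$ for $k\in\{0,M-2\}$. For $\tau\ge0$, put $S(\tau)=\{i:-\gamma_i^\theta>\tau\}$. Put $B_m(\tau)=1/(p_m+\theta q_m)$, with $p_m$ and $q_m$ evaluated at $S(\tau)$.

We have $-\gamma^\theta_i=\psi_m(c_i)$, where
$$\psi_m(c)=c+(\theta-1)\sum_{j\in N_m}\pi_j(c-c_j)^+ .$$
This function is piecewise linear and strictly increasing, with $\psi_m(0)=0$. Its inverse has derivative $B_m$ almost everywhere. Consequently,
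$$\sum_ic_ix_i(u)=\int_0^\infty\sum_m\ \sum_{i\in S(\tau)\cap N_m}B_m(\tau)\,x_i(u)\,d\tau . \tag{4.2}$$

Fix $\tau$. Every quotient $(p+tq)/(p+\theta q)$ lies between $1$ and $t/\theta$, so (4.1) gives $A_m/B_m\le C\,A_l/B_l$ for all $m$ and $l$. Thus $\alpha A_m\le B_m\le C\alpha A_m$ for some $\alpha>0$ and all $m$.

The $\theta$-index policy gives priority to $S(\tau)^c$. By Theorem 2, its integrand in (4.2) is at most $C\alpha\,b(S(\tau))$, while that of any policy is at least $\alpha\,b(S(\tau))$. Its ratio is therefore at most $C$. The two choices of $\theta$ give $C=\rho$ and $C=\sqrt\rho$.

*Lower bounds.* Take a project with a good state of cost $0$ and a bad state of cost $1$, where $\boldsymbol\pi$ gives the bad state mass $\varepsilon$. Take also a calibrating project of cost $c>0$. System I has $M-1$ copies of the first project and one of the second. System II has one copy of the first and $M-1$ of the second.

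Let $S$ consist of the bad and calibrating states, and start all projects in $S$. By (4.1), the law for $S$ can be normalized to
$$x_{\rm bad}+a\,x_{\rm cal}\ge b>0,\qquad a=\varepsilon+(1-\varepsilon)t .$$
Here $t=\theta_0$ in system II, while $t\to\theta_{M-2}$ in system I as $\varepsilon\to0$. Denote the two values of $a$ by $a_{\rm I}$ and $a_{\rm II}$.

A policy that never engages a calibrating project costs at least $b$. One that never engages a bad state costs at least $cb/a$. Both values are attained by ranking good states first.

Whittle's policy ranks good states first, and switches between these two policies at $c=a_{\rm II}$. In system I, let $c$ approach $a_{\rm II}$ from each side. This shows that its ratio is at least $\max(a_{\rm I}/a_{\rm II},a_{\rm II}/a_{\rm I})$, which tends to $\rho$.

For a general decomposable index, take $c=\sqrt{a_{\rm I}a_{\rm II}}$. The index values are the same in both systems. If ties favour calibrating projects, one of the three kinds of state is never engaged in either system.

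If that kind is the bad or the calibrating one, the costs above give a ratio of at least $\max(a_{\rm I}/a_{\rm II},a_{\rm II}/a_{\rm I})^{1/2}$ in one of the systems.

If it is the good one, start system II in the good state instead. The index policy costs at least $\min(1,c)/(1-\beta)$, whereas always engaging the two-state project costs at most $\varepsilon/(1-\beta)$. Since $c$ stays bounded away from zero, letting $\varepsilon\to0$ proves (ii). ∎

## 5. Classification of completely indexable bandits

Let $\mathcal C$ be a set of finite-state dynamics $(\mathbf P^0,\mathbf P^1)$. We assume that no member has $\mathbf P^0=\mathbf P^1=\mathbf I$, since such a project merely acts as a calibrating one. In particular, each member has at least two states.

A *system over $\mathcal C$* consists of finitely many copies of members of $\mathcal C$ and any finite number of calibrating projects. Different copies may carry different rewards.

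Consider the following five conditions. In each, $\boldsymbol\pi$ may vary from member to member.

- **(a) Classical.** Every member has $\mathbf P^0=\mathbf I$.
- **(b) Uncontrolled.** Every member has $\mathbf P^0=\mathbf P^1$.
- **(c) Passive reset.** Every member has $\mathbf P^0=\mathbf 1\boldsymbol\pi$.
- **(d) Holding.** Every member has $\mathbf P^1=\mathbf I$ and $\mathbf P^0=r\mathbf I+(1-r)\mathbf 1\boldsymbol\pi$, where $r$ may also vary.
- **(e) Resampling.** All members are $(r,s)$-resampling for one pair $(r,s)$.

**Theorem 4.** (Classification.) *If $\mathcal C$ satisfies one of* (a)–(e), *then every system over $\mathcal C$ is completely indexable at every $\beta\in(0,1)$. Otherwise, some system consisting of three copies of members of $\mathcal C$ and one calibrating project is completely indexable for at most finitely many $\beta\in(0,1)$.*

### 5.1. Sufficiency

Case (a) is Gittins's theorem [7], and (e) is Corollary 2. In case (b), actions do not affect the dynamics, so ranking states by reward is optimal.

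In case (c), the law of the next joint state depends only on the state engaged. So does the value of an action in the optimality equation, and we rank states by that value.

In case (d), apply Lemma 2 with $F=\prod_m\chi_m$. Engaging a state outside $S$ gives $\Delta=0$, since that project stays outside $S$. Engaging $i\in S\cap N_m$ gives
$$\Delta=1-\beta\prod_{l\ne m}\big(r_l+(1-r_l)p_l\big)>0$$
if all projects are in $S$, and $\Delta\le0$ otherwise. Hence GCL hold.

### 5.2. Cones of optimal policies

The idea behind necessity is that a priority policy must change its preference between two states in all relevant joint states at once. This forces algebraic identities.

Fix projects $1,2,3$, each with at least two states, and a calibrating project with state $*$. For $H\subseteq N_1\cup N_2\cup N_3$, the *$H$-problem* allows only states of $H\cup\{*\}$ to be engaged. Its rewards are $\mathbf R\in\mathbb R^H$ and $R_*=0$. An allowed state that is present is called *available*.

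If the system is completely indexable, then every $H$-problem has an optimal priority policy for every $\mathbf R$. To see this, give the forbidden states rewards so negative that engaging them is always strictly suboptimal.

In what follows, policies are stationary and deterministic, and optimal means optimal from every joint state. Let $V^u$ be the value function of a policy $u$ for the $H$-problem. Suppose that $u$ engages $e$ at $\mathbf i$, and that $f\ne e$ is available there. Define a linear form in $\mathbf R$, said to be of *type* $(e,f)$, by
$$\ell_{\mathbf i,f}(\mathbf R)=V^u(\mathbf i)-R_f-\beta\,\mathbb E[V^u(\text{next joint state})\mid\mathbf i,\ f\text{ engaged}].$$

The policy $u$ is optimal exactly on the cone $C_u$ where all its forms are nonnegative. At a point of $C_u$, another policy is optimal exactly when all its deviations from $u$ correspond to vanishing forms.

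The coefficients of these forms are rational functions of $\beta$ with no poles in $[0,1)$. At $\beta=0$, a form of type $(e,f)$ equals $R_e-R_f$. Over all $H$ and $u$, collect these coefficients and the $2\times2$ minors of pairs of forms of the same policy. Call $\beta$ *generic* if none of these functions vanishes at $\beta$, apart from those that vanish identically. All but finitely many $\beta$ are generic.

At a generic $\beta$ every form is nonzero. Two forms of a policy that are proportional there are linearly dependent for all discount factors, including $0$. Their types therefore agree up to reversal.

In the next two lemmas, the system is completely indexable at a generic $\beta$.

**Lemma 6.** *If $C_u$ is full-dimensional, then $u$ is a priority policy. Each facet of $C_u$ has a type $(e,f)$ with the following properties.*

(i) *The forms that vanish on the facet are exactly those of type $(e,f)$.*

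(ii) *Let $u'$ agree with $u$, except that it engages $f$ wherever $u$ engages $e$ and $f$ is available. Then $u'$ is a priority policy, and $C_{u'}$ is full-dimensional.*

*Proof.* In the interior of $C_u$ all forms are positive. So $u$ is the only optimal policy there, and it must be a priority policy.

Let $\mathbf R$ be in the relative interior of a facet. The forms that vanish at $\mathbf R$ vanish on the facet, and are therefore proportional. They have a single type $(e,f)$, because a priority policy cannot have forms of both types $(e,f)$ and $(f,e)$.

The finitely many closed cones cover $\mathbb R^H$, and hence so do the full-dimensional ones. Since $\mathbf R$ is a boundary point of $C_u$, it lies in a full-dimensional cone $C_{u'}$ with $u'\ne u$. The policy $u'$ deviates from $u$ only at forms that vanish at $\mathbf R$. Being a priority policy, it must rank $f$ above $e$. It therefore deviates at every form of type $(e,f)$. This proves (i) and (ii). ∎

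A *string* is a sequence $\mathbf e=(e_1,\dots,e_k)$ of distinct states of projects $1,2,3$ that omits at least one state of each project. For any sequence of distinct states, let $u_{\mathbf e}$ engage the first listed state that is present, and engage $*$ if there is none.

**Lemma 7.** *Let $\mathbf e$ be a string with set of entries $H$.*

(i) *The cone of $u_{\mathbf e}$ in the $H$-problem is full-dimensional. For any $f\notin H\cup\{*\}$, its cone in the $(H\cup\{f\})$-problem is full-dimensional and has a facet of type $(*,f)$.*

(ii) *Suppose that consecutive entries of $\mathbf e$ belong to different projects, and put $e_{k+1}=*$. Then the cone of $u_{\mathbf e}$ in the $H$-problem has a facet of type $(e_h,e_{h+1})$ for each $1\le h\le k$.*

*Proof.* (i) The first claim is trivial for the empty string. Suppose that it holds for $\mathbf e$. Allowing $f$ adds forms in which $R_f$ has coefficient $-1$, while the old forms do not involve $R_f$. The new cone is full-dimensional, as we see by taking $R_f$ very negative. It is not invariant under increases of $R_f$, so it has a facet of some type $(e,f)$.

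The policy $u'$ of Lemma 6 engages $f$ somewhere, and so ranks it above $*$. In a joint state where only $f$ and $*$ are available, it therefore deviates from $u_{\mathbf e}$. Hence $e=*$ and $u'=u_{(\mathbf e,f)}$. This proves the second claim for $\mathbf e$ and the first for $(\mathbf e,f)$, completing the induction.

(ii) If all forms vanish at $\mathbf R$, then all policies are optimal. Always engaging $*$ has value zero, so $\mathbf R=\mathbf 0$. The cone thus contains no line, and has at least $k$ facets. By Lemma 6 their types are distinct. It suffices to exclude a facet of type $(e_h,e_{h'})$ with $h'>h+1$. Let $u'$ be the corresponding policy, which ranks $e_{h'}$ above $e_h$.

Suppose that $e_{h'}\ne *$. For $h\le t<h'$, choose a joint state in which the only states of $H$ are $e_t$ and $e_{t+1}$. There $u'$ agrees with $u_{\mathbf e}$, so it ranks $e_t$ above $e_{t+1}$. This contradicts transitivity.

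Suppose that $e_{h'}=*$. Then $u'$ engages $*$ when the states of $H$ present are exactly $e_h$ and $e_{h+1}$. Yet it engages $e_{h+1}$ when that is the only state of $H$ present. No priority policy does both. ∎

We use these lemmas as follows. Suppose that $C_u$ has a facet of type $(e,f)$, and let $k\in H\setminus\{e,f\}$. Let $\mathbf i$ range over the joint states that carry a form of this type. The coefficient of $R_k$ in that form is $\sum_{t\ge1}\beta^t\delta_t(\mathbf i)$. Here $\delta_t(\mathbf i)$ is the probability of engaging $k$ at time $t$ after starting with $e$, minus that after starting with $f$, with $u$ followed from time $1$.

These forms are proportional identically in $\beta$. One of $e,f$ differs from $*$, and its coefficient is $\pm1+O(\beta)$, with a sign independent of $\mathbf i$. Dividing by that coefficient and expanding at $\beta=0$, we obtain:

$$\delta_1(\mathbf i)\text{ is independent of }\mathbf i;\quad\text{if it is zero, then }\delta_2(\mathbf i)\text{ is independent of }\mathbf i. \tag{5.1}$$

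### 5.3. Necessity

Suppose that each four-project system described in Theorem 4 is completely indexable for infinitely many $\beta$. Each then has a generic such $\beta$, so (5.1) applies to all of them. Assume that (b) fails. We show that another of the conditions holds.

*Step 1: the passive matrices.* Let project 1 be a member with $p^1_{ij}\ne p^0_{ij}$ for some $i\ne j$. Let projects 2 and 3 be any members, and let $k\in N_2$. Apply Lemma 7(i) to the string $(j,k)$ with $f=i$. At the joint states $(i,y,z,*)$ with $y\ne k$,
$$\delta_1=(p^1_{ij}-p^0_{ij})\,p^0_{yk}.$$
By (5.1), $p^0_{yk}$ is the same for all $y\ne k$.

Since rows sum to one, every member therefore has $\mathbf P^0=r\mathbf I+(1-r)\mathbf 1\boldsymbol\pi$, with its own $r$ and $\boldsymbol\pi$. If all the values of $r$ equal $1$, we have (a). If all equal $0$, we have (c).

Otherwise, fix as project 3 a member with $r_3\ne0$, and fix $k\in N_3$. Both $p^0_{zk}$ and $[(\mathbf P^0)^2]_{zk}$ then take different values for $z=k$ and $z\ne k$.

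*Step 2: the active matrices.* Let project 2 be a member with $r_2\ne1$, and choose $j\in N_2$ with $p^0_{jj}<1$. Put
$$\kappa=(1-p^1_{jj})/(1-p^0_{jj}).$$
Let project 1 be any member, and let $i\in N_1$. Apply Lemma 7(ii) to the string $(j,i,k)$. If $|N_1|\ge3$, apply it also to $(l,j,i,k)$ for each $l\in N_1\setminus\{i\}$.

Let $L$ be the set of states of project 1 outside the string. For the forms of type $(j,i)$ at $(i,j,z,*)$,
$$\delta_1=(1-p^0_{jj})\,(\kappa p^0_{iL}-p^1_{iL})\,p^0_{zk}.$$
As this cannot depend on $z$, we get $p^1_{iL}=\kappa p^0_{iL}$. Subtracting the identities for the two strings gives $p^1_{il}=\kappa p^0_{il}$ for every $l\ne i$. If $|N_1|=2$, the first string gives this directly. Thus every member satisfies
$$\mathbf P^1-\mathbf I=\kappa(\mathbf P^0-\mathbf I). \tag{5.2}$$
Since (b) fails, $\kappa\ne1$. If $\kappa=0$, we have (d).

*Step 3: the common rate.* Suppose that $\kappa\notin\{0,1\}$. No member has $r=1$, for (5.2) would then give $\mathbf P^0=\mathbf P^1=\mathbf I$. Take any two members as projects 1 and 2. Choose $i\in N_1$ and $j\in N_2$ with $a_1=1-p^0_{ii}>0$ and $a_2=1-p^0_{jj}>0$. Use the string $(j,i,k)$ and the forms of type $(j,i)$ again. By (5.2), $\delta_1=0$.

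Call project 1 or 2 *in* when it is at $i$ or $j$ respectively, and *out* otherwise. A project $m$ that is out is passive. It stays out with probability $a_m+r_m$, whichever state it occupies.

The configuration (out, out) has probability $\kappa a_1a_2$ at time 1 under either first action, so it contributes nothing to $\delta_2$. For the other configurations we have the following.

| Configuration at time 1 | Probability with $j$ first, minus that with $i$ first | Conditional probability of (out, out) at time 2 |
|---|---|---|
| (in, in) | $(\kappa-1)(a_1-a_2)$ | $\kappa a_1a_2$ |
| (out, in) | $-(\kappa-1)a_1$ | $\kappa a_2(a_1+r_1)$ |
| (in, out) | $(\kappa-1)a_2$ | $\kappa a_1(a_2+r_2)$ |

In these three cases project 3 is passive at times 0 and 1. Summing gives
$$\delta_2=\kappa(\kappa-1)\,a_1a_2\,(r_2-r_1)\,[(\mathbf P^0)^2]_{zk}.$$
By (5.1), $r_1=r_2$. All members therefore share one value of $r$, and (5.2) gives the resampling form with $s=1-\kappa(1-r)$. Both $r$ and $s$ are eigenvalues of stochastic matrices, so they lie in $[-1,1]$. Thus (e) holds, and Theorem 4 is proved. ∎

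## 6. Examples

### 6.1. A third project reverses an optimal preference

Let $\beta=4/5$, $r=1/2$ and $s=0$, so that $\theta_0=3/5$ and $\theta_1=4/5$. Use the two-state project from the proof of Theorem 3, with $\varepsilon=1/2$, and a calibrating project of cost $c$.

With one two-state project, engaging its bad state is strictly better than calibrating exactly when $c>4/5$. With two such projects, both bad, (4.1) gives $t=27/40$, and the threshold becomes $67/80$. For $4/5<c<67/80$, adding the second copy therefore reverses the optimal ranking of the bad and calibrating states.

### 6.2. The size of the loss

By (3.6), for $0\le r,s\le1$ we have $\rho=1$ exactly when $M=2$, $r=1$ or $r=s$. Since adding a constant to all rewards changes nothing, Whittle's policy is optimal for any two $(r,s)$-resampling projects in this range, whatever their rewards.

For $s=0$ we have $\rho=(1-\beta r^{M-1})/(1-\beta r)$. This tends to $M-1$ if we let $\beta\uparrow1$ and then $r\uparrow1$. For $r=0$, $s=1$ and $M\ge3$, we have $\rho=1/(1-\beta)$. So even three projects admit no constant guarantee for decomposable indices, although a priority policy is exactly optimal.

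### 6.3. A myopic rule from partial laws

In Corollary 1, suppose also that $p^1_{ij}=p^0_{ij}$ whenever $j$ comes before $i$. Engagement then changes only the rate of moving to later states. With two states, broken and working, this is a discrete-time relative of the finite-source queue of [11].

Let $S$ meet every $N_m$ in a nonempty final segment. When all projects are in $S$, the next value of $(\chi_m)$ has the same law whichever project is engaged. The weights in Theorem 1 are therefore all equal. If $S$ misses some $N_m$, equal weights also work, with $b(S)=0$.

By Lemma 1, engaging the state with the largest $R_i$ is optimal whenever rewards are nonincreasing along each project's order. The projects need not be identical.

## 7. Concluding remarks

Conservation laws reach beyond the calibration problem of [16] to systems of many heterogeneous restless projects. The optimal index then generally depends on the whole system, and Theorem 3 gives the exact cost of ignoring that dependence. Theorem 4 shows that, for classes closed under copying and calibration, there is no further extension valid for all rewards and discount factors.

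Three questions remain. We have not ruled out further examples at isolated discount factors. We have not classified the multi-project systems that satisfy only partial laws, of which Corollary 1 gives a large family. Finally, our results do not cover the engagement of several projects at a time. For the second question, the more general polyhedral framework of [15] is a natural setting.

## Appendix. Adaptive-greedy algorithm for resampling bandits

**Input:** $\beta,r,s$ and $(\pi_i,R_i)_{i\in N}$.

**Output:** an optimal priority order $(j_1,\dots,j_n)$, highest first.

**Initialization:** set $S:=N$ and $d_m:=0$ for all $m$. Compute $\Gamma[w^k]$ for $0\le k<M$ from (3.6).

**Loop:** for $k=1,\dots,n$:

1. Set $p_m:=\sum_{j\in S\cap N_m}\pi_j$ for all $m$, updating the previous values.
2. Set $A_m:=\Gamma\big[\prod_{l\ne m}(p_l+(1-p_l)w)\big]$ for all $m$.
3. Let $y$ be the maximum of $(R_j-d_m)/A_m$ over all $m$ and $j\in S\cap N_m$, and let $j_k$ attain it.
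4. Set $d_m:=d_m+yA_m$ for all $m$, and remove $j_k$ from $S$.

## References

[1] Ahmad, S. H. A., Liu, M., Javidi, T., Zhao, Q. and Krishnamachari, B. (2009). Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inform. Theory* **55**, 4040–4050.

[2] Akbarzadeh, N. and Mahajan, A. (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Adv. Appl. Prob.* **54**, 1164–1192.

[3] Bertsimas, D. and Niño-Mora, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems. *Math. Operat. Res.* **21**, 257–306.

[4] Courcoubetis, C., Varaiya, P. and Walrand, J. (1984). Invariance in resource-sharing systems. *J. Appl. Prob.* **21**, 777–785.

[5] Gast, N., Gaujal, B. and Khun, K. (2022). Testing indexability and computing Whittle and Gittins index in subcubic time. arXiv:2203.05207.

[6] Ghosh, A., Nagaraj, D., Jain, M. and Tambe, M. (2022). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

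[7] Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. B* **41**, 148–177.

[8] Glazebrook, K. D. and Garbe, R. (1999). Almost optimal policies for stochastic systems which almost satisfy conservation laws. *Ann. Operat. Res.* **92**, 19–43. (An earlier use of conservation laws to bound the loss of an index policy, as in Section 4.)

[9] Glazebrook, K. D., Niño-Mora, J. and Ansell, P. S. (2002). Index policies for a class of discounted restless bandits. *Adv. Appl. Prob.* **34**, 754–774.

[10] Guha, S., Munagala, K. and Shi, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM* **58**, article 3.

[11] Kameda, H. (1982). A finite-source queue with different customers. *J. ACM* **29**, 478–491.

[12] Kameda, H. (1984). Realizable performance vectors of a finite-source queue. *Operat. Res.* **32**, 1358–1367.

[13] Klimov, G. P. (1974). Time sharing service systems I. *Theory Prob. Appl.* **19**, 532–551.

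[14] Liu, K. and Zhao, Q. (2010). Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory* **56**, 5547–5567.

[15] Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. *Math. Program.* **93**, 361–413.

[16] Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Prob.* **33**, 76–98.

[17] Niño-Mora, J. (2023). Markovian restless bandits and index policies: a review. *Mathematics* **11**, 1639.

[18] Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queueing network control. *Math. Operat. Res.* **24**, 293–305.

[19] Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Prob.* **27**, 637–648.

[20] Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. B* **42**, 143–149.

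[21] Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* **25A**, 287–298.
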